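# Consistency of Neural Network Classifiers Beyond $n/\log n$ Nodes

Claude

*Autonomous unpublished manuscript*

Abstract— **Faragó and Lugosi proved that minimizing the empirical error over networks with one hidden layer of $k$ threshold nodes is strongly universally consistent if $k\to\infty$ and $k\log(n)/n\to0$. We determine all sequences $k=k_n$ for which some choice of the minimizer is consistent. A single randomized tie-breaking rule works for all of them. For observations with a bounded density of bounded support, in any dimension $d\ge2$, the exact condition is that $k\to\infty$ and $k\log(n)/n$ has no finite positive limit point. In particular, noisy data can be fitted exactly and consistently with $o(n)$ nodes, and this holds for every sigmoid. Two further exact conditions are found, one for arbitrary densities and one for arbitrary distributions. The price of the exact fit is shown to be $n^{-\Theta(k/n)}$.**

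Index Terms—**Pattern recognition, neural networks, consistency, empirical risk minimization, interpolation**

## I. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. pairs in $\mathcal R^d\times\{0,1\}$, where $d\ge2$ is fixed. Write $\mu$ for the law of $X$, $\mu_n$ for the empirical law of $X_1,\dots,X_n$, and $\eta(x)=\Pr\{Y=1\mid X=x\}$. A classifier $g$ has *error probability* $L(g)=\Pr\{g(X)\ne Y\}$. Its *empirical error* $\hat L_n(g)$ is the fraction of the first $n$ pairs that it misclassifies. The smallest error probability $L^*$ is attained by $g^*=I_{\{\eta>1/2\}}$. A rule $g_n$ is *strongly consistent* if $L(g_n)\to L^*$ almost surely, and *weakly consistent* if $EL(g_n)\to L^*$.

Let $\mathcal C_k$ be the class of classifiers $I_{\{f>0\}}$ with
$$f(x)=c_0+\sum_{i=1}^kc_i\sigma(a_i^Tx+b_i).$$
Except in Theorem 2, $\sigma$ is the step function, equal to $1$ on $[0,\infty)$ and $-1$ elsewhere. A *minimizer* is a member of $\mathcal C_k$ with least empirical error. A *minimizing rule* picks a minimizer, with $k=k_n$, for every $n$. It may break ties at random. Put $\kappa=k\log(n)/n$.

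Faragó and Lugosi [7] showed that every minimizing rule is strongly consistent for all distributions if $k\to\infty$ and $\kappa\to0$; see also [6, ch. 30]. Consistency is also known for other training methods, such as those with bounded output weights (Lugosi and Zeger [14]) or early stopping (Ji, Li, and Telgarsky [11]).

The closest work is that of Mücke and Steinwart [15]. They constructed consistent and inconsistent interpolating minimizers for ReLU networks with at least two hidden layers, of width linear in $n$. We borrow their idea of correcting a consistent estimate on a set of small measure; see also Haas *et al.* [8]. Fitting data by slabs goes back to Baum [1], who used $O(n/d)$ nodes. Gains of a logarithmic factor on specially constructed point sets appear in Sakurai [16], Csikós, Kupavskii, and Mustafa [4], and Hoshen and Samotij [10]. Here we need such a gain on a sample from an unknown distribution, together with control of the error probability.

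The answer depends on the geometry of $\mu$. For integers $q\ge1$, with $B(x,r)$ denoting an open ball, let
$$G_q=\{x:\|x\|\le q,\ \mu(B(x,r))\le qr^{1+1/q}\text{ for all }0<r\le1\},\qquad\delta_q=1-\mu(G_q).$$
We call $\mu$ *regular* if $\delta_q=0$ for some $q$. Bounded densities of bounded support are regular, and so are bounded densities on compact smooth surfaces. We say that $\mu$ has *dimension above one* if $\delta_q\to0$. By Lebesgue's differentiation theorem, this covers all densities.

The table shows which minimizing rules are consistent throughout each class. Nothing is assumed about $\eta$. The first row is the theorem of [7].

| Growth of $k\to\infty$ | $\mu$ regular | dimension above one | $\mu$ arbitrary |
|---|---|---|---|
| $\kappa\to0$ | all | all | all |
| (F1) $\kappa$ has a limit in $(0,\infty)$ | none | none | none |
| (F2) $\kappa\to\infty$ and $k/n\to0$ | some | none | none |
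| (F3) $k/n$ has a limit in $(0,1)$ | some | some | none |
| $\liminf k/n\ge1$ | some | some | some |

The first column is a form of the "double descent" described by Belkin *et al.* [3]; compare Holzmüller [9] for linear regression.

In Section II, we fit arbitrary labels with $O(n/\log n)$ slabs of small total measure. Section III turns this into a consistent rule. Section IV proves that the conditions are necessary, and Section V gives the rate.

## II. Training with Thin Slabs

By Sauer's lemma, applied node by node as in [2], $\mathcal C_k$ labels $N$ points in at most
$$s(N,k)=(N+1)^{(d+3)k}\tag{1}$$
ways. The Vapnik–Chervonenkis inequality [6, ch. 12] bounds the probability that $\sup_{\mathcal C_k}|\hat L_n-L|>\epsilon$ by $8s(n,k)e^{-n\epsilon^2/32}$. Hence, almost surely, for all large $n$, all $k\ge1$, and all $g\in\mathcal C_k$,
$$|\hat L_n(g)-L(g)|+|\mu_n\{g=1\}-\mu\{g=1\}|\le C(d)\sqrt{k\log(n)/n}.\tag{2}$$
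We also use Lemma 1 of [7]:
$$\lim_{k\to\infty}\inf_{g\in\mathcal C_k}L(g)=L^*.\tag{3}$$

A *slab* is a set $\{x:\theta^Tx\in J\}$, where $J$ is a bounded interval or a point. Its indicator is an affine combination of two nodes. By adding a large multiple of it to $f$, we can *overwrite* a classifier on a slab with either label, at the cost of two nodes.

Fix $q$, and put $G=G_q$, $\gamma=1/(16q)$, and $h=1/\lceil n^{1/4}\rceil$. Let $w=h/R$ for a positive integer $R$. Let $\omega=(\theta,v)$ be uniform on the product of the unit ball and $[0,1)$. Cut $[-q,q+1)$ into half-open intervals of length $h$, and cut each of these into $R$ half-open intervals of length $w$. Their preimages under $x\mapsto\theta^Tx+v$ are the *wide* and the *thin slabs* of $\omega$.

Each $x\in G$ lies in one wide slab $W_\omega(x)$ and one thin slab $S_\omega(x)$. The wide slab containing a thin slab $S$ is $W(S)$. We identify a thin slab with the pair formed by $\omega$ and its interval, and define a measure on thin slabs by
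$$\int F\,d\lambda=w\,E_\omega\sum_{S\text{ thin slab of }\omega}F(S).$$
Its total mass is $2q+1$. For a Borel set $Z\subset G$, put
$$p_Z(S)=\mu(S\cap Z)/w,\qquad\bar p_Z(S)=\mu(W(S)\cap Z)/h.$$
The first lemma is a discrete version of Kaufman's energy argument for projections [12].

*Lemma 1:* There is a constant $D=D(q,d)$ such that, for all $x\in G$ and $Z\subset G$,
$$\Pr\nolimits_\omega\{\mu(W_\omega(x))\le Dh\}\ge\tfrac12,\tag{4}$$
$$\int(p_Z-\bar p_Z)^2d\lambda\le Dn^{-2\gamma}.\tag{5}$$

*Proof:* Let $\alpha=1/(2q)$. Summing over dyadic shells shows that, for $x\in G$, the integrals of $\|x-y\|^{-1}$ and $\|x-y\|^{-1-\alpha}$ against $\mu(dy)$ are at most a constant $I(q)$.

A coordinate of $\theta$ has density $\phi(u)=\phi(0)(1-u^2)_+^{(d-1)/2}$, which lies between $\phi(0)(1-du^2)$ and $\phi(0)$. Let $t\in\{w,h\}$, $x\in G$, and $r=\|x-y\|>0$. The probability that $x$ and $y$ are mapped into the same interval of length $t$ is $tH_t(r)$, where
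$$H_t(r)=\frac1r\int_{-1}^1(1-|u|)\,\phi(tu/r)\,du\le\frac{\phi(0)}r.$$
Thus $E_\omega\mu(W_\omega(x))\le\phi(0)I(q)h$. Markov's inequality gives (4) with $D=2d\phi(0)I(q)$.

The function $\bar p_Z$ is the average of $p_Z$ within each wide slab. So the left side of (5) equals
$$\int p_Z^2\,d\lambda-\int\bar p_Z^2\,d\lambda=\int_Z\int_Z(H_w-H_h)(\|x-y\|)\,\mu(dx)\mu(dy).$$
The integrand is at most $\phi(0)r^{-1}\min(1,dh^2/r^2)\le d\phi(0)h^\alpha r^{-1-\alpha}$. Since $h^\alpha\le n^{-2\gamma}$, (5) follows. □

For integers $K\ge2$ and $1\le a\le n$, set
$$\tau=\frac an,\qquad R=\left\lceil\frac{Knh}{\tau\log n}\right\rceil,\qquad z=1+\frac{32K}{\tau^2},\qquad\psi=\frac{\gamma\log n}{8\log z}.\tag{6}$$
Then
$$\frac{\tau\log n}{2Kn}\le w\le\frac{\tau\log n}{Kn}.\tag{7}$$
Call a thin slab $S$ *eligible* if $\mu_n(W(S))\le(D+1)h$. The next lemma says that every large part of the sample has a clear majority in many thin slabs.

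*Lemma 2:* There is $K_0=K_0(q,d)\ge2$ such that the following holds almost surely for all large $n$. Let $K_0\le K\le n^{\gamma/4}$. Let $A\subset\{1,\dots,n\}$ have size $a\ge n/\log n$, with $X_i\in G$ for all $i\in A$. Then the eligible thin slabs $S$ with
$$\#\{i\in A:X_i\in S\}-\#\{i\notin A:X_i\in S\}\ge\psi\tag{8}$$
have $\lambda$-measure at least $n^{-\gamma}$.

*Proof:* We reveal the points of $A$ one at a time and follow a potential built from multiplicative weights, in the spirit of [13]. Let $m=\lfloor4\psi\rfloor$. For large $n$ we have $z\le n^{\gamma/2}$, and therefore
$$m\ge2\psi,\qquad z^m\le n^{\gamma/2}\le R/2.$$

Fix $K$ and any index set $A=\{i_1,\dots,i_a\}$ with $a\ge n/\log n$. Let $\bar A(S)$ count the observations in $S$ with index outside $A$. Let $A_t(S)$ count those among $X_{i_1},\dots,X_{i_t}$. Call a wide slab $W$, and each thin slab in it, *light* if $\mu(W)\le Dh$. Call a light thin slab *clean* if $\bar A(S)\le2\bar A(W(S))/R$. At least half of the thin slabs in a light $W$ are clean. Define
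$$F_t(S)=I_{\{S\text{ clean}\}}\,z^{\min(A_t(S),m)},\qquad\mathcal G_t=\{S\text{ clean}:A_t(S)\ge m\}.$$
For light $W$, let $\Phi_t(W)\in[1/2,z^m]$ be the average of $F_t$ over its thin slabs. Put $\rho_t(S)=F_t(S)/\Phi_t(W(S))$ on light slabs and $\rho_t=0$ elsewhere, so that $\rho_t\le2n^{\gamma/2}$. Finally, let
$$\rho_t'=\rho_tI_{\{A_t<m\}},\qquad\Gamma_t(x)=E_\omega\rho_t'(S_\omega(x)).$$

Define $Z_t=\{x\in G:\Gamma_t(x)<1/4\}$ if $\lambda(\mathcal G_t)<n^{-\gamma}$, and $Z_t=\emptyset$ otherwise. We first show that $Z=Z_t$ is small. We may assume $\lambda(\mathcal G_t)<n^{-\gamma}$. Since $\rho_t$ has average one in every light wide slab, (4) gives
$$\int\rho_t\bar p_Z\,d\lambda=E_\omega\sum_{W\text{ light}}\mu(W\cap Z)\ge\mu(Z)/2.$$
The difference $\rho_t-\rho_t'$ vanishes outside $\mathcal G_t$, and $\bar p_Z\le D$ on $\mathcal G_t$. By (5) and the Cauchy–Schwarz inequality,
$$\frac{\mu(Z)}4\ge\int_Z\Gamma_t\,d\mu=\int\rho_t'p_Z\,d\lambda\ge\frac{\mu(Z)}2-2n^{\gamma/2}\left(D+\sqrt{(2q+1)D}\right)n^{-\gamma}.$$
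Hence $\mu(Z_t)\le n^{-\gamma/3}$ for large $n$.

The set $Z_t$ depends only on the observations indexed outside $A$ and on $X_{i_1},\dots,X_{i_t}$. So the probability that $X_{i_{t+1}}\in Z_t$ for at least $a/2$ values of $t$ is at most $2^an^{-\gamma a/6}$. There are at most $(e\log n)^a$ sets of size $a$. The union bound over $K$ and $A$ is therefore at most
$$n\sum_{a\ge n/\log n}\left(2e\,n^{-\gamma/6}\log n\right)^a,$$
which is summable in $n$. Almost surely, for all large $n$, none of these events occurs.

Now let $A$ be as in the statement, and suppose that $\lambda(\mathcal G_a)<n^{-\gamma}$. The sets $\mathcal G_t$ increase with $t$. It follows that $\Gamma_t(X_{i_{t+1}})\ge1/4$ for at least $a/2$ values of $t$. Consider the nondecreasing potential
$$\Psi_t=h\,E_\omega\sum_{W\text{ light}}\log\Phi_t(W).$$
Revealing $x=X_{i_{t+1}}$ multiplies $\Phi_t(W_\omega(x))$, when this slab is light, by $1+(z-1)\rho_t'(S_\omega(x))/R$. This factor lies in $[1,2]$. Since $\log(1+u)\ge u/2$ on $[0,1]$,
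$$\Psi_{t+1}-\Psi_t\ge w(z-1)\Gamma_t(x)/2.$$
By (7), $\Psi_a-\Psi_0\ge aw(z-1)/16\ge\log n$. But the range of $\Phi_t$ gives $\Psi_a-\Psi_0\le(2q+1)\log(2n^{\gamma/2})<\log n$ for large $n$. This contradiction proves that $\lambda(\mathcal G_a)\ge n^{-\gamma}$.

It remains to check the slabs in $\mathcal G_a$. By (2), $|\mu_n(W)-\mu(W)|\le h$ for all slabs $W$ when $n$ is large. Thus a clean slab is eligible, and
$$\bar A(S)\le2(D+1)nw\le2(D+1)\tau\log(n)/K.$$
Since $\tau\log z\le\log(33K)+1$, this is at most $\psi$ for $K\ge K_0(q,d)$. Together with $A_a(S)\ge m\ge2\psi$, this gives (8). □

The following algorithm takes $q$, $K$, the training data, and an initial classifier $g$.

*Slab Algorithm:*

Step 1) Let $e$ be the number of training errors of $g$, and put $a:=\lceil e/4\rceil$. IF $a<n/\log n$ THEN STOP.

Step 2) With the parameters (6), let $\mathcal G$ be the set of eligible thin slabs on which overwriting $g$ can reduce $e$ by at least $\psi$. IF $\lambda(\mathcal G)<n^{-\gamma}$ THEN STOP.

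Step 3) Draw a slab from the normalized restriction of $\lambda$ to $\mathcal G$. Overwrite $g$ on it with the better label. GO TO Step 1).

Let $U$ be the union of the slabs drawn, and let $N_q$ be the number of observations outside $G_q$.

*Lemma 3:* There is $C_1=C_1(q,d)$ such that, almost surely, the following hold for all large $n$, all $K_0\le K\le n^{\gamma/4}$, and all initial classifiers.

a) The algorithm does not stop while $e\ge\max(4n/\log n,\,2N_q)$.

b) It draws at most $C_1n\log K/\log n$ slabs.

c) Given the data, the expectation of $\mu(U)$ is at most $\delta_q+C_1\log(K)/K$.

*Proof:* In case a), at least $e/2$ misclassified observations lie in $G$, and $\lceil e/4\rceil$ of them share a label. Apply Lemma 2 to these. Overwriting with their label on a slab satisfying (8) reduces $e$ by at least $\psi$.

A step that starts with $e$ errors removes at least $\psi_0(e)=\gamma\log n/(8\log(528Kn^2/e^2))$ of them. As $\psi_0$ is increasing, the number of steps is at most
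$$\sum_{j=1}^n\frac1{\psi_0(j)}\le\frac{8n(\log(528K)+2)}{\gamma\log n}.$$
This proves b).

On eligible slabs $\bar p_G\le D+2$. By (5), (7), and the Cauchy–Schwarz inequality, the conditional expectation of $\mu(S\cap G)$ at each draw is at most
$$w\left(D+2+\sqrt{Dn^{-2\gamma}/\lambda(\mathcal G)}\right)\le\frac{(D+3)\log n}{Kn}.$$
Multiplying by the bound on the number of steps gives c). □

## III. Consistency

We now define the rule $g_{k,n}$, for $n\ge4$. It uses no knowledge of the distribution. Put $n'=n-\lfloor\sqrt n\rfloor$.

*Selection Algorithm:*

Step 1) Let $\tilde g_n$ minimize the empirical error on the first $n'$ pairs over $\mathcal C_{\lfloor\sqrt n\rfloor}$.

Step 2) For each $1\le q\le n$ and $2\le K\le n$, run the Slab Algorithm $n$ times independently on the first $n'$ pairs, starting from $\tilde g_n$. The *candidates* are the outputs, together with $\tilde g_n$ itself, for which $U=\emptyset$.

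Step 3) A candidate with $s$ slabs and $e$ errors on all $n$ pairs is *affordable* if $\sqrt n+2s+2e\le k$. IF none is affordable THEN output any minimizer and STOP.

Step 4) Choose an affordable candidate whose set $U$ contains the fewest of the last $\lfloor\sqrt n\rfloor$ observations. Call this set $U^*$.

Step 5) Draw $\theta$ uniformly from the unit ball. For each observed location at which the candidate does not give a majority label of the observations located there, overwrite it with that label on the hyperplane through the location orthogonal to $\theta$. Output the result.

Almost surely, $\theta$ separates distinct locations. Step 5) uses at most $e$ hyperplanes, and its output has the least empirical error among all functions. Thus $g_{k,n}$ is a minimizer in every case. By (2) and (3), both $L(\tilde g_n)$ and $\hat L_n(\tilde g_n)$ tend to $L^*$ almost surely.

*Lemma 4:* Fix $q$. There is $C_2=C_2(q,d)$ such that, almost surely, the following hold for all large $n$ and all $k$.

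a) If some candidate is affordable, then $L(g_{k,n})\le L(\tilde g_n)+\mu(U^*)+r_n$. Here $r_n\to0$ does not depend on $k$, and $r_n=0$ if $\mu$ has no atoms.

b) If $\tilde g_n$ is affordable, then $\mu(U^*)\le n^{-1/5}$.

c) If $K_0\le K\le n^{\gamma/5}$ and $k\ge C_2n\log K/\log n+4N_q$, then some candidate is affordable, and
$$\mu(U^*)\le2\delta_q+C_2\log(K)/K+n^{-1/5}.$$

*Proof:* By Fubini's theorem, the hyperplanes of Step 5) almost surely carry no mass outside the observed locations. Let $r_n$ be the total mass of the atoms that are unobserved or have a majority label that is not Bayes optimal. The strong law of large numbers and dominated convergence give $r_n\to0$. This proves a).

There are at most $n^3+1$ candidates, and they are independent of the last $\lfloor\sqrt n\rfloor$ observations. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $\mu(U^*)\le\mu(U)+n^{-1/5}$ for every affordable candidate. This proves b).

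Under the conditions of c), all runs with parameters $(q,K)$ are affordable by Lemma 3 a) and b), if $C_2$ is large enough. By Lemma 3 c), each has $\mu(U)\le2\delta_q+2C_1\log(K)/K$ with conditional probability at least $1/2$. The probability that all $n$ runs fail for some $K$ is at most $n2^{-n}$, which is summable. □

The main result follows from these bounds. The types (F1)–(F3) are those of the table.

*Theorem 1:* Let $k_n\to\infty$. The minimizing rule $g_{k_n,n}$ is strongly consistent

a) for every distribution with regular $\mu$, if $(k_n)$ has no subsequence of type (F1);

b) for every distribution with $\mu$ of dimension above one, if it has none of type (F1) or (F2);

c) for every distribution, if it has none of type (F1), (F2), or (F3).

*Proof:* Work on the event of probability one on which (2) holds and, for every $q$, Lemma 4 holds and $N_q/n\to\delta_q$. It suffices to consider subsequences along which both $\kappa$ and $k/n$ converge in $[0,\infty]$. Four cases can occur.

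If $\kappa\to0$, then (2) and (3) apply to every minimizer.

Suppose that $\lim k/n\ge1$. If $L^*=1/2$, every classifier is optimal. Otherwise $\sqrt n+2n\hat L_n(\tilde g_n)\le k$ eventually, and Lemma 4 a) and b) apply.

Suppose that (F3) holds and $\mu$ has dimension above one. For every fixed $q$ with $4\delta_q<\lim k/n$ and every fixed $K\ge K_0$, Lemma 4 gives
$$\limsup L(g_{k,n})\le L^*+2\delta_q+C_2\log(K)/K.$$
Let $K\to\infty$, and then $q\to\infty$.

Suppose that (F2) holds and $\mu$ is regular. Take $q$ with $\delta_q=0$, so that $N_q=0$ almost surely. The same bound then holds for every fixed $K\ge K_0$. □

General sigmoids were left open in [7]. The new ranges of consistency extend to all of them.

*Theorem 2:* Let $\sigma$ be any nondecreasing function with limits $-1$ at $-\infty$ and $1$ at $\infty$. There is a rule that minimizes the empirical error over $\sigma$-networks with $k_n$ nodes and is strongly consistent in each of these cases:

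a) $\mu$ is regular and $\kappa\to\infty$;

b) $\mu$ has dimension above one and $\liminf k_n/n>0$;

c) $\mu$ is arbitrary and $\liminf k_n/n\ge1$.

*Proof:* If no candidate is affordable, output any minimizer over $\sigma$-networks. By the previous proof, this happens only finitely often, unless $L^*=1/2$.

Otherwise we convert $g_{k,n}$. After lowering $c_0$ slightly, we may assume that its function $f$ is bounded away from zero. To each step node with half-space $\{\theta^Tx\ge u\}$, assign a *zone* $\{\theta^Tx\in J\}$ free of observations, where $J=(u-\epsilon,u)$ or $J=[u,u+\epsilon)$. Replace the node by $\sigma(t(\theta^Tx-u'))$, where $u'$ is the midpoint of $J$. For large $t$, the new classifier agrees with $g_{k,n}$ outside the zones, so it is a minimizer. It remains to choose zones whose total measure tends to zero.

For the nodes of $\tilde g_n$ any choice works, by (2), since the indicator of the union of their zones lies in $\mathcal C_{2\lfloor\sqrt n\rfloor}$. Almost surely no observation lies on a face of a thin slab. So the zones of the slab nodes can be placed inside $U^*$, and the previous proof shows that $\mu(U^*)\to0$.

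For the nodes of Step 5), we may assume that $\mu$ is not a point mass. Let $\Delta$ be the smallest positive gap between the numbers $\theta^TX_i$, which eventually exists. Place the zones inside
$$V=\{x:0<|\theta^T(x-X_i)|<\Delta/2\text{ for some }i\le n\},$$
and put $V=\emptyset$ if there is no gap.

Among any $n+2$ points, at most eight pairs lie in the set $V$ formed from the other $n$. Indeed, removing such a pair must eliminate one of two fixed projected values that realize the smallest gap. This leaves at most four choices for one member of the pair. After that member is removed, the same argument leaves at most two choices for the other. By exchangeability, $E\mu(V)^2\le16/n^2$, so $\mu(V)\to0$ almost surely. □

## IV. Necessity of the Conditions

We first show that a network cannot capture many observations in a set of very small measure. The proof uses symmetrization with a long second sample, as in Devroye [5].

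*Lemma 5:* Fix $0<t\le1$, a Borel set $Q$, and a classifier $g_0$. There are $c_3,C_3>0$, depending only on $t$ and $d$, such that the following holds almost surely for all large $n$ and all $k\le c_3n$. If $g\in\mathcal C_k$ and $A=Q\cap\{g\ne g_0\}$ has $\mu_n(A)\ge t$, then $\mu(A)\ge e^{-C_3(1+\kappa)}$.

*Proof:* Let $M=\lceil3\exp((2(d+3)\kappa+1)/t)\rceil$ and $N=(M+1)n$. If $c_3$ is small, then $N+1\le n^2$ for large $n$.

Suppose that some such $A$ has $\mu(A)\le1/M$. Draw $Mn$ further observations. With conditional probability at least $1/2$, the set $A$ contains at most $2n$ of them, and hence at most $3n$ of all $N$ points. Under a random permutation, a fixed set of at most $3n$ points occupies $tn$ or more of the first $n$ positions with probability at most $2^n(3/M)^{tn}$. By (1), the original event has probability at most
$$2n^{2(d+3)k}\,2^n(3/M)^{tn}\le2(2/e)^n.$$
Sum over $k$ and $n$, and apply the Borel–Cantelli lemma. □

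*Lemma 6:* Let $\mu$ have dimension above one, $L^*>0$, and $\mu\{\eta=1/2\}=0$. Along a subsequence of type (F1), there is $\epsilon>0$ such that, almost surely, every minimizer eventually has $L(g)\ge L^*+\epsilon$.

*Proof:* Choose $q$ with $\delta_q<L^*/5$. Run the Slab Algorithm on all $n$ pairs, from $\tilde g_n$, with $K=K_0$. It starts with $(L^*+o(1))n$ errors. While $e\ge L^*n/2$ it does not stop, and each slab removes at least a fixed multiple of $\log n$ errors. We can pay for $\lfloor(k-\sqrt n)/2\rfloor$ slabs, which is of order $n/\log n$. So, for some constant $t>0$, every minimizer eventually has $\hat L_n(g)\le L^*-2t$.

Since $\hat L_n(g^*)\to L^*$, eventually $\mu_n\{g\ne g^*\}\ge t$. By Lemma 5, $\mu\{g\ne g^*\}$ stays bounded away from zero. The claim follows from
$$L(g)-L^*=\int_{\{g\ne g^*\}}|2\eta-1|\,d\mu,\tag{9}$$
as the integrand is positive almost everywhere. □

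For (F2), we construct a region of small probability on which every minimizer must spend almost all of its nodes.

*Lemma 7:* If $(k_n)$ has a subsequence of type (F2), there is a distribution, with $X$ having a density, for which no minimizing rule is weakly consistent.

*Proof:* Let $u(t)=(t,t^2,\dots,t^d)$, $t_i=i/(i+1)$, $s_i=(t_i+t_{i+1})/2$, and $Q=[0,1]^{d-1}\times[2^d,2^d+1]$. For a monic polynomial $P$ of degree $d$ with all roots in $[0,1]$, let $\Lambda_P$ be the affine function with $\Lambda_P(u(t))=P(t)$. The absolute values of the lower coefficients of $P$ sum to at most $2^d-1$. Hence $\Lambda_P\ge1$ on $Q$.

Choose $n_1<n_2<\cdots$ from the subsequence, so sparse that the numbers $M_j=10dk_{n_j}$ satisfy
$$\sum_j\frac{M_j}{n_j}\le\frac12,\qquad\sum_{i<j}M_i\le\frac{n_j}{\log n_j},\qquad n_j\sum_{i>j}\frac{M_i}{n_i}\to0.$$
Split the positive integers into consecutive blocks of lengths $M_1,M_2,\dots$. Choose disjoint balls $B_i\subset\{x_d<2\}$ centered at $u(t_i)$, small enough for the following two properties.

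(i) If all roots of $P$ lie in $\{1,s_1,s_2,\dots\}$, then $\Lambda_P$ has no zero in $B_i$. This is possible because, uniformly over such $P$, $|P(t_i)|$ is bounded below and the gradient of $\Lambda_P$ is bounded above.

(ii) Let $y_1,\dots,y_{d+1}$ come from distinct balls of one block, in increasing order, except that $y_{d+1}$ may come from $Q$. Then the matrix with rows $(1,y_l)$ has positive determinant. At the centers this is a Vandermonde determinant, or one multiplied by some $\Lambda_P(y_{d+1})\ge1$. Compactness extends positivity to small balls.

Give each ball $B_i$ of block $j$ the mass $1/n_j$, spread uniformly, and the label $i\bmod2$. Spread the remaining mass uniformly on $Q$, with $\eta=1/4$ there.

We need one construction. Take any labeling of the balls of the first $j$ blocks that changes $r$ times along the sequence, and any member of $\mathcal C_{k_0}$ on $Q$. They can be realized together with
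$$k_0+\lceil r/d\rceil+1\tag{10}$$
nodes. To see this, divide the change points $s_i$ into consecutive groups of $d$, padding the last group with ones. Each group is the list of roots of a polynomial $P$. By (i), $I_{\{\Lambda_P\ge0\}}$ is constant on each ball, and it changes exactly at the change points of its group. A signed sum of these indicators, plus a constant, is a function $f_1$ that equals the labeling on the balls and is constant on $Q$. Now add a large multiple of $2f_1-1-cI_{\{x_d\ge2\}}$ to the given network, where $c$ is the value of $2f_1-1$ on $Q$.

Let $n=n_j$, $k=k_n$, and $M=M_j$. The following hold with probability tending to one.

- Later blocks contain no observations.
- Block $j$ contains at most $2M=o(n)$ observations.
- At most $0.4M$ balls of block $j$ are empty. This follows from Chebyshev's inequality, as the events of being empty are negatively correlated and have probability at most $1/e$.
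- At least $n/9$ observations in $Q$ have label $1$.
- The observations in $Q$ can be fitted exactly with $k_0=O(n/\log n)$ nodes. For this, apply Lemma 3 to the uniform distribution on $Q$, and correct the remaining errors on hyperplanes.

Let $g$ be a minimizer, and let $\ell$ of its nodes be nonconstant on $Q$. In each ball of block $j$ pick a point $x_i$: a correctly classified observation if there is one, otherwise any observation, otherwise the center. Label the whole ball by $g(x_i)$. This labeling makes no more errors in the block than $g$ does.

By (ii), along the sequence of the $x_i$ followed by any $y\in Q$, any $d+2$ points have an affine dependence with strictly alternating signs. A node therefore cannot alternate on $d+2$ of them, so it changes value at most $d$ times. If the node is nonconstant on $Q$, we can choose $y$ to produce one of these changes. Consequently the labeling changes at most $dk-\ell$ times.

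At least $0.2M-1>dk$ pairs of adjacent balls are both nonempty. So the labeling is wrong on some nonempty ball. Correct it there, give the earlier blocks their true labels, and fit $Q$ exactly. The result makes fewer errors than $g$, and has $r\le dk-\ell+2+n/\log n$ changes. The number (10) must therefore exceed $k$. This gives $\ell=O(n/\log n)$.

Next, give the earlier blocks their true labels, give block $j$ a constant label, and fit $Q$ exactly. By (10), this takes $O(n/\log n)$ nodes, which is at most $k$ for large $j$. So $g$ makes only $o(n)$ errors, and $\mu_n(Q\cap\{g=1\})\ge1/10$. On $Q$, the classifier $g$ agrees with a member of $\mathcal C_\ell$. By Lemma 5, $\mu(Q\cap\{g=1\})$ is bounded away from zero, and (9) completes the proof. □

*Lemma 8:* If $(k_n)$ has a subsequence of type (F3), there is a distribution for which no minimizing rule is weakly consistent.

*Proof:* Let $k/n\to c\in(0,1)$. Take $X$ uniform on a unit segment and $\eta\equiv p$, where $c/2<p<1/2$. Fix $0<\delta<\min(p^2/2,\,c/2,\,p-c/2)$.

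With probability tending to one, there are $\lfloor\delta n\rfloor$ disjoint pairs of neighboring observations with both labels $1$, and $\lfloor k/2\rfloor-\lfloor\delta n\rfloor$ further observations with label $1$. Overwrite the constant classifier $0$ on $\lfloor k/2\rfloor$ slabs that isolate these pairs and points. Comparison with this network shows that every minimizer $g$ assigns $1$ to at least $\lfloor k/2\rfloor+\lfloor\delta n\rfloor$ observations.

On the segment, $\{g=1\}$ consists of at most $\lfloor k/2\rfloor+1$ intervals. It thus covers at least $\delta n-2$ gaps between neighboring observations. Each gap is shorter than $\delta/(8n)$ with probability at most $\delta/8$. With probability at least $1/2$, at most $\delta n/4$ gaps are that short. In that case, for large $n$, $L(g)-L^*\ge(1-2p)\delta^2/16$. □

*Theorem 3:* In each part of Theorem 1, the conditions on $(k_n)$, including $k_n\to\infty$, are necessary. If they fail, the class contains a distribution for which no minimizing rule is even weakly consistent. In a), $\mu$ can be taken uniform on a cube, and in b) it can be taken to have a density.

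Moreover, *every* minimizing rule is universally consistent if and only if $k_n\to\infty$ and $\kappa\to0$.

*Proof:* Suppose that $k_n\le k$ infinitely often. Take $X$ uniform on $[0,1]^d$, and let $Y$ be the parity of $\lfloor2(k+1)X^{(1)}\rfloor$, where $X^{(1)}$ is the first coordinate. A member of $\mathcal C_k$ changes value at most $k$ times on any line. Its error probability is therefore at least $1/(2k+2)$, while $L^*=0$.

Subsequences of type (F1) are covered by Lemma 6, with the same $\mu$ and $\eta\equiv1/4$. Types (F2) and (F3) are covered by Lemmas 7 and 8.

In the last statement, sufficiency is the theorem of [7]. For necessity, only the case $\kappa\to\infty$ along a subsequence remains. Take $X$ uniform on the cube and $Y\equiv0$. Run the Selection Algorithm with $\tilde g_n$ replaced by the constant $1$. This is still a minimizing rule, and Lemma 4 c) does not depend on the initial classifier. So $\mu(U^*)\to0$ along the subsequence, and the error probability tends to one. □

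## V. Rate of Convergence

Beyond $k\asymp n/\log n$, the price of fitting the noise falls exponentially in $\kappa$. Note that $e^{-\kappa}=n^{-k/n}$.

*Theorem 4:* Let $\mu$ be regular. There are positive constants $C,c,\beta_1,\beta_2$, depending on the distribution, such that almost surely, for all large $n$ and all $Cn/\log n\le k\le cn$, the classifier $g_{k,n}$ makes no training error and
$$L(g_{k,n})\le L(\tilde g_n)+n^{-\beta_1k/n}.$$
If, in addition, $L^*>0$ and $|2\eta-1|$ is bounded away from zero, then in the same range every minimizer $g$ satisfies
$$L(g)\ge L^*+n^{-\beta_2k/n}.$$

*Proof:* Take $q$ with $\delta_q=0$, so that $N_q=r_n=0$. Let $K=\lfloor e^{\kappa/C_2}\rfloor$. If $C$ is large and $c$ is small, then $K_0\le K\le n^{\gamma/5}$. By Lemma 4, some candidate is affordable, and
$$L(g_{k,n})-L(\tilde g_n)\le(C_2\log K+1)/K\le e^{-\beta_1\kappa}.$$
The observations are distinct, so $g_{k,n}$, and hence every minimizer $g$, makes no training error. Eventually, therefore, $\mu_n\{g\ne g^*\}\ge L^*/2$. Lemma 5 and (9) give the lower bound. □

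## VI. Conclusion

The condition of Faragó and Lugosi is exactly what is needed when ties among minimizers are broken arbitrarily. With suitable tie-breaking, consistency returns for larger networks. It returns at $k\gg n/\log n$ for regular distributions, at any positive multiple of $n$ for all densities, and at $k\sim n$ for all distributions. For threshold nodes, none of these ranges can be enlarged.

Our rule is randomized, and we make no claim about its running time. The constants in the critical range $k\asymp n/\log n$ are also not determined. A heuristic count of thin slabs suggests the following value, which we have not proved.

*Conjecture:* If $X$ is uniform on $[0,1]^d$ and $\eta\equiv1/2$, then the least number of nodes that fits the data exactly, divided by $n/\log n$, tends in probability to $2\log(2)/(d-1)$.
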